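# Sample size versus Kruskal rank in the stable identification of sparse dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding models each sample as a combination of $k$ of the $m$ columns of an unknown dictionary. Garfinkle and Hillar showed that one list of $m(k-1)\binom mk+m$ sparse codes determines every dictionary satisfying the spark condition, with error linear in the noise. We show how the number of codes needed depends on the Kruskal rank $K$ of the dictionary. If $K\ge 2k$ and $m\ge240k$, one list of $O(m^2/K+mk\log m)$ generic codes determines every dictionary of Kruskal rank at least $K$. The error is linear in sufficiently small noise, and the competing dictionary is required only to have $m$ columns. In particular, $O(mk\log m)$ codes serve all such dictionaries with $m/K$ bounded. A lower bound valid for arbitrary codes shows that $\Theta(m^2/K)$ is the optimal number when $k\ge\ln m$ and $2k\le K\le m/(k\ln m)$. For fixed $k\ge4$ and $K\ge 2k$, a list of $O(m)$ codes exists if and only if $m/K$ is bounded.

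## I. Introduction

Dictionary learning explains a collection of signals as sparse combinations of a few elementary waveforms. Since the work of Olshausen and Field [2], the learned waveforms have often been read as real features of the data. That reading is justified only if the data determine them, so it matters how many samples are needed.

Let $A\in\mathbb R^{n\times m}$ have columns $A_1,\dots,A_m$, and suppose we observe
$$Ax_i+\text{noise},\qquad i=1,\dots,N,$$
where each code $x_i\in\mathbb R^m$ is *$k$-sparse*, meaning that it has at most $k<m$ nonzero entries. If the noise has norm at most $\varepsilon/2$, any model fitting the observations to that accuracy solves the following problem.

**Problem 1.** Find $B\in\mathbb R^{n\times m}$ and $k$-sparse $\bar x_1,\dots,\bar x_N$ with
$$\|Ax_i-B\bar x_i\|_2\le\varepsilon\quad\text{for all }i.\tag{1}$$

The *Kruskal rank* of $A$ is the largest $K$ such that every $K$ columns are linearly independent. The *spark condition*, that $A$ is injective on $k$-sparse vectors, says that this rank is at least $\min(2k,m)$. Columns can always be permuted and rescaled, which leads to the following notion.

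**Definition 1.** The dataset $Y=\{Ax_i\}$ is *linearly stable* if there are $\varepsilon_0,C>0$ such that, for every solution of Problem 1 with $\varepsilon\le\varepsilon_0$, some permutation matrix $P$ and invertible diagonal matrix $D$ satisfy
$$\|A_j-(BPD)_j\|_2\le C\varepsilon,\qquad \|x_i-D^{-1}P^\top\bar x_i\|_2\le C\varepsilon\qquad\text{for all }i,j.$$

This implies stability in the sense of [1]. Taking $\varepsilon=0$, it also implies uniqueness.

Aharon, Elad and Bruckstein [3] proved noiseless uniqueness from $(k+1)\binom mk$ samples under nondegeneracy assumptions. Hillar and Sommer [4] gave $k\binom mk^2$ codes that work for all spark-condition dictionaries at once, against unrestricted $B$. The closest work to ours is that of Garfinkle and Hillar [1]. They proved stability from $(k-1)\binom mk+1$ codes in general linear position on each cyclic interval of length $k$, or more generally on each edge of a suitable regular hypergraph, and asked how many samples are necessary.

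Polynomial bounds are known in other settings. Cohen and Gillis [5] obtain noiseless uniqueness from $O(m^3/(m-k)^2)$ samples when $A$ has full column rank. The results of [6]–[8] assume random codes and a fixed dictionary that is invertible, incoherent or a restricted isometry. Peng, Kleinberg and Garg [9] allow competitors of other sizes, but require a lower isometry bound of them. We know of no earlier bound polynomial in $m$ and $k$ that holds simultaneously for all overcomplete dictionaries of a given Kruskal rank.

The spark condition understates the independence of most dictionaries: almost every $n\times m$ matrix with $n\le m$ has Kruskal rank $n$. We show that this extra independence can be traded for samples. The relevant quantity is the *redundancy*
$$\lambda:=m/K.$$
On the supports used in [1], $O(k^2\lambda)$ generic codes per support suffice (Thm. 1). For $K\ge2k$ and $m\ge 240k$, better supports bring the total to $O(m\lambda+mk\log m)$ (Thm. 2). The term $m\lambda$ is unavoidable when $k\ge\ln m$ (Thm. 3).

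Section II states the results. Section III proves Thm. 1 from three lemmas, which are established in Appendix A. Section IV discusses what remains open, and Appendix B proves Thms. 2 and 3.

## II. Results

Throughout, $1\le k<m$ and $\min(2k,m)\le K\le m$. We write $[m]=\{1,\dots,m\}$, $A_S$ for the columns indexed by $S$, and $\mathcal A_S$ for their span.

A *hypergraph* $\mathcal H$ is a finite list of $k$-subsets of $[m]$, called edges. The degree of an index is the number of edges containing it. Let $r_-$ and $r_+$ be the least and greatest degrees, and let $s$ be the greatest number of edges containing two given distinct indices. The hypergraph is *regular* if $r_-=r_+\geq1$. As in [1], it has the *singleton intersection property* (SIP) if the edges containing $a$ intersect in $\{a\}$, for each $a$. For a regular hypergraph this means $s<r_-$. The $m$ cyclic intervals of length $k$ are an example.

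**Definition 2.** An *$(\mathcal H,M)$-design* consists of $M$ codes with support $S$ for each edge $S\in\mathcal H$, such that all their nonzero entries together are algebraically independent over $\mathbb Q$.

Entries drawn independently from distributions with densities have this property almost surely. By the Lindemann–Weierstrass theorem, so do the numbers $e^{\sqrt p}$ for distinct primes $p$. A design is chosen without reference to $A$.

**Theorem 1.** *Let $\mathcal H$ be regular with the SIP, and let the $k$-sparse codes $x_1,\dots,x_N$ include an $(\mathcal H,M)$-design. Suppose that either*

1. *$M>100k^2\lambda$; or*
2. *$k\ge3$, $K\ge12k^3$ and $M>192k^4\lambda^{1-1/(k-1)}$.*

*Then for every $n$ and every $A\in\mathbb R^{n\times m}$ of Kruskal rank at least $K$, the dataset $\{Ax_i\}$ is linearly stable, with the constants in (2) and (3) below.*

In words, the count $(k-1)\binom mk+1$ of [1] can be replaced, for generic codes, by one that depends on $m$ only through the redundancy. The choice $K=\min(2k,m)$ covers every dictionary satisfying the spark condition. For fixed $k$ and bounded redundancy, the cyclic intervals give $N=O(m)$.

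**Theorem 2.** *Let $K\ge2k$ and $m\ge240k$. There are $\mathcal H$ and $M$ such that every $(\mathcal H,M)$-design consists of*
$$N\le 400\,\frac{m^2}{K}+909\,mk\ln m$$
*codes and satisfies the conclusion of Thm. 1.*

The next result puts no condition on the supports or the values of the codes.

**Theorem 3.** *Let $k\ge4$ and $K\ge2k$, and let $x_1,\dots,x_N$ be any $k$-sparse codes with*
$$N<\max\left\{m,\ \ \frac{m^{2-8/k}}{4356\,K},\ \ \frac{m\,\lambda^{1-1/(k-2)}}{132\,k}\right\}.$$
*Then there is an $A\in\mathbb R^{K\times m}$ of Kruskal rank $K$ for which Problem 1 with $\varepsilon=0$ has a solution $B$ that is not a permutation and rescaling of $A$.*

Let $N^*(m,k,K)$ be the least length of a list of $k$-sparse codes that generates linearly stable data from every dictionary with $m$ columns and Kruskal rank at least $K$.

**Corollary 1.**

1. *If $m$ is large, $k\ge\ln m$ and $2k\le K\le m/(k\ln m)$, then $N^*=\Theta(m^2/K)$, with absolute implied constants.*
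2. *Fix $k\ge4$ and let $K\ge2k$. Then $N^*=O(m)$ if and only if $\lambda=O(1)$. If $K\ge12k^3$, then*
$$c_k\,m\lambda^{1-1/(k-2)}\le N^*\le C_k\,m\lambda^{1-1/(k-1)}$$
*for positive constants depending only on $k$.*

*Proof.* In part 1 we have $m^{8/k}\le e^8$, $mk\ln m\le m^2/K$, and $m\ge240k$ for large $m$. Apply Thms. 2 and 3. For part 2, apply Thm. 1 to the cyclic intervals, together with Thm. 3. ∎

These guarantees give up some features of [1]. The codes are generic, which is more than general linear position. The threshold $\varepsilon_0$ is not explicit, although $C$ is. We also do not treat competitors with more than $m$ columns, or dictionaries that fail the spark condition. In the case $K=m$, the noiseless count of [5] can be smaller than ours.

## III. Proofs

The proof counts parameters in place of the pigeonhole argument of [1], [4]. Dimension counts appear in [10] to bound the size of a dictionary for generic data. Here a single count over all entries of $A$ and $B$ is not enough, because it cannot see the Kruskal rank. We supplement it with a second count, in which only the incorrect columns of $B$ are free.

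Fix $A$ of Kruskal rank at least $K$, and an $(\mathcal H,M)$-design with $s<r_-$ and $M\ge k^2$.

### A. From convergence to a linear rate

Call the design *rigid* if the following holds. Whenever matrices $B^{(\nu)}$ with unit columns solve Problem 1 with errors tending to zero and converge to $B^\infty$, every column of $A$ is parallel to a column of $B^\infty$.

Let $\alpha>0$ be the minimum of $\|Ax\|_2$ over $2k$-sparse unit vectors. Put $\rho=\max_{S\in\mathcal H}\|A_S\|_2$ and $\kappa=r_-/(r_--s)$. For each edge, form the $n\times M$ matrix of its design samples $Ax_i$. Let $\sigma\sqrt M>0$ be the least $k$th singular value of these matrices.

**Proposition 1.** *If the design is rigid, then for all sufficiently small $\varepsilon$ every solution of Problem 1 has $P,D$ with*
$$\|A_j-(BPD)_j\|_2\le C_1\varepsilon,\qquad C_1:=\frac\rho\sigma\Big(1+\frac{2\rho\sqrt\kappa}{\alpha}\Big),\tag{2}$$
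$$\|x_i-D^{-1}P^\top\bar x_i\|_2\le\frac2\alpha\big(1+C_1\|x_i\|_1\big)\varepsilon.\tag{3}$$

*Proof.* No two columns of $A$ are parallel, so rigidity matches the columns of $A$ and $B^\infty$ bijectively. If a solution has a zero column, replace it by a fixed unit vector parallel to no column of $A$, with zero coefficients. Compactness and rigidity show that this cannot occur for small $\varepsilon$. They also show that, after permuting and rescaling, solutions $B$ tend to $A$ uniformly as $\varepsilon\to0$.

For small $\varepsilon$ we therefore have $\|Bx\|_2\ge\frac\alpha2\|x\|_2$ on $2k$-sparse vectors, and so
$$\tfrac\alpha2\|x_i-\bar x_i\|_2\le\|(B-A)x_i\|_2+\varepsilon.\tag{4}$$
Each design code has exactly $k$ nonzero entries. By (4), $\bar x_i$ has the same support once $\varepsilon$ is small.

Put $\delta=\varepsilon/\sigma$. A unit vector of $\mathcal A_S$ is a combination of the design samples on $S$ with coefficients of $\ell_1$-norm at most $1/\sigma$. It is therefore within $\delta$ of the span of $B_S$. Both spans have dimension $k$, so the same bound holds with their roles exchanged.

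Fix $a$ and let $b=B_a/\|B_a\|_2$. For every edge $S\ni a$ there is a $v_S$ supported in $S$ with $\|b-Av_S\|_2\le\delta$. Hence $\|v_S-v_{S'}\|_2\le2\delta/\alpha$ for any two such edges. Fix $S$. Each $l\in S\setminus\{a\}$ is missed by a fraction at least $1/\kappa$ of the edges $S'\ni a$. Averaging over $S'$ gives
$$\sum_{l\ne a}(v_S)_l^2\le4\kappa\delta^2/\alpha^2.$$
Thus the sine of the angle between $B_a$ and $A_a$ is at most $\delta(1+2\rho\sqrt\kappa/\alpha)$. Rescale $B_a$ to be the orthogonal projection of $A_a$ on its line. This gives (2) and only brings $B$ closer to $A$, column by column. So (4) still holds and gives (3). ∎

### B. Limits of competing dictionaries

It remains to prove rigidity. From now on we use only the design samples, and we write $S_i$ for the support of $x_i$.

Take a sequence $B^{(\nu)}$ as in the definition of rigidity. A perturbation tending to zero sufficiently fast makes every $k$ columns of $B^{(\nu)}$ independent, while the errors still tend to zero. After passing to a subsequence, we may assume two things:

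- each $\bar x_i^{(\nu)}$ is supported in a fixed $k$-set $T_i$;
- for every $T$ with $|T|\le k$, the span of $B_T^{(\nu)}$ converges to a subspace $W_T$ of dimension $|T|$.

Then $W_{T'}\subseteq W_T$ for $T'\subseteq T$, and $Ax_i\in W_{T_i}$. We work with these subspaces because the codes $\bar x_i^{(\nu)}$ may be unbounded, and $W_T$ need not be spanned by columns of $B^\infty$.

Call an edge $S$ *good* if $\mathcal A_S=W_T$ for some $T$, and *bad* otherwise. Let $\beta$ be the number of bad edges, and call the $M\beta$ samples on them bad as well. Put
$$c_i=k-\dim(\mathcal A_{S_i}\cap W_{T_i}),$$
so that $c_i\ge1$ for bad samples. Let $J$ be the set of $a$ such that no column of $B^\infty$ is parallel to $A_a$. We must show that $J$ is empty.

Relabel and rescale the columns so that $B_a^{(\nu)}\to A_a$ for every $a\notin J$. The remaining $|J|$ columns carry the labels in $J$. Define
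$$F_i=T_i\setminus(J\cup S_i).$$
The columns $A_{F_i}$ lie in $W_{T_i}$, and the columns $A_{S_i\cup F_i}$ are independent. Since $\dim(\mathcal A_{S_i}+W_{T_i})=k+c_i$, we get
$$|F_i|\le c_i.\tag{5}$$

The first lemma is a quantitative counterpart of the main lemmas of [1], [4]. It says that missing columns force bad edges.

**Lemma 1 (Main Lemma).**
$$\sum_{S\text{ bad}}|S\cap J|\ \ge\ \big(r_--\sqrt{r_+s}\,\big)\,|J|.$$

The other two lemmas bound the number of bad samples.

**Lemma 2.** *We have $\sum_i c_i\le4mk$. In particular, $\beta\le4mk/M$.*

**Lemma 3.** *Let $I$ be a set of bad samples and $G$ the union of their supports. Let $U\subseteq J$ contain $T_i\cap J$ for every $i\in I$. Suppose that the union of $G$ with any $|U|+1$ or fewer of the sets $F_i$, $i\in I$, has at most $K$ elements. Then $|I|\le2k|U|$.*

Together they give the inequality on which the upper bounds rest.

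**Proposition 2.** *If $J\neq\emptyset$, then $M\beta\le50\,k\lambda\,|J|$.*

*Proof.* If $K=m$, apply Lem. 3 to all bad samples with $U=J$. So assume $K\ge2k$, and put
$$\tau=\frac K{2(|J|+1)}.$$
Call a bad sample *light* if $|F_i|\le\tau$, and *heavy* otherwise. By (5) and Lem. 2, the number of heavy samples is at most $4mk/\tau\le16k\lambda|J|$.

Divide the bad edges into at most $1+4k\beta/K$ groups, each with at most $\lfloor K/2k\rfloor$ edges. The edges of one group cover at most $K/2$ indices, and $(|J|+1)\tau=K/2$. So Lem. 3 applies, with $U=J$, to the light samples of each group. Hence
$$\#\{\text{light samples}\}\le2k|J|\Big(1+\frac{4k\beta}K\Big)\le2k|J|\Big(1+\frac{16k^2\lambda}M\Big).\tag{6}$$
Since $M\ge k^2$ and $\lambda\ge1$, this is at most $34k\lambda|J|$. Add the two bounds. ∎

### C. Proof of Theorem 1

Suppose that $J\ne\emptyset$, and let $r$ be the common degree. The SIP gives $s\le r-1$, so $r-\sqrt{rs}\ge\frac12$. Lemma 1 then yields
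$$1\le|J|\le2k\beta.\tag{7}$$
Prop. 2 now gives $M\le100k^2\lambda$, which contradicts hypothesis 1.

Assume hypothesis 2. Put
$$u=\Big\lfloor\frac K{6k^2}\Big\rfloor\ge2k,\qquad\theta=\max\Big\{1,\frac{192k^4\lambda}M\Big\}\le\lambda^{1/(k-1)}.$$
By (7) and Lem. 2, $|J|\le8mk^2/M$. As $u\ge K/(12k^2)$, we have $2|J|/u\le\theta$.

Bad samples with $F_i=\emptyset$ are light, so by (6) there are at most $4k|J|\theta$ of them. Every other bad sample has $|T_i\cap J|\le k-1$. We count these by the random-subset device known as cell sampling [11].

If $U\subseteq J$ and $|U|\le u$, then at most $2k|U|$ bad samples have $T_i\cap J\subseteq U$. Otherwise, choose $2k|U|+1$ of them. Their sets $S_i\cup F_i$ cover at most $2k(2ku+1)\le K$ indices, contradicting Lem. 3.

If $|J|\le u$, this bounds the remaining samples by $2k|J|$. If $|J|>u$, a uniformly random $u$-subset of $J$ contains a given subset of size at most $k-1$ with probability at least $(u/2|J|)^{k-1}$. The remaining samples then number at most
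$$2ku\,(2|J|/u)^{k-1}\le4k|J|\theta^{k-2}.$$
In both cases $M\beta\le8k|J|\theta^{k-2}$. By (7), $M\le16k^2\lambda^{1-1/(k-1)}$, contrary to hypothesis 2.

Thus $J=\emptyset$ under either hypothesis. The design is rigid, and Prop. 1 completes the proof. ∎

## IV. Discussion

The upper and lower bounds reflect the same mechanism. Suppose a competitor gets a set $J$ of columns wrong. It must then explain the affected samples in some other way, and linear dependencies among those explanations produce vectors in the kernel of $A$. High Kruskal rank forces the nonzero ones to be long, so the competitor has to alter many columns at once. When $k\ge\ln m$, the construction for Thm. 3 alters $O(K/k)$ columns and can repair about $m$ samples. Each column must therefore appear in order $k\lambda$ samples, for a total of order $m\lambda$.

Three questions remain open. We do not know whether the term $mk\ln m$ in Thm. 2 can be replaced by $m$. For fixed $k$, the exponents of $\lambda$ in Cor. 1 do not meet. Finally, an explicit $\varepsilon_0$ would require a quantitative version of the dimension counts.

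## Appendix A. Combinatorial matrix analysis

We keep the notation of Sec. III-B.

*Proof of Lem. 1.* By the spark condition, a vector has at most one $k$-sparse representation in $A$. This has two consequences.

- If $A_a\in\mathcal A_S$ for an edge $S$, then $a\in S$.
- A nonzero subspace that is not one of the lines $\mathbb RA_a$ lies in $\mathcal A_S$ for at most $s$ edges $S$. Indeed, any such edge contains the supports of the representations of all vectors of the subspace, and these cover at least two indices.

For $a\notin J$, let $Q_a$ index the columns of $B^\infty$ parallel to $A_a$. Let $Q_0$ index all other columns. Counting columns gives
$$|Q_0|+\sum_{a\notin J}(|Q_a|-1)=|J|.\tag{8}$$

For each good edge choose $T(S)$ with $W_{T(S)}=\mathcal A_S$, and put $t_{S,a}=|T(S)\cap Q_a|$. This is zero unless $a\in S$. Since $|T(S)|=|S|$,
$$|S\cap J|\le|T(S)\cap Q_0|+\sum_{a\notin J}(t_{S,a}-1)_+.\tag{9}$$

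Each index of $Q_0$ lies in at most $s\le\sqrt{r_+s}$ of the sets $T(S)$. Now fix $a\notin J$ and put $q=|Q_a|$. For distinct $j,j'\in Q_a$, the plane $W_{\{j,j'\}}$ lies in $\mathcal A_S$ for at most $s$ edges. Hence
$$\sum_{S\text{ good}}t_{S,a}(t_{S,a}-1)\le s\,q(q-1).$$
For integers $0\le t\le q$ we have $(t-1)_+^2\le t(t-1)(q-1)/q$. At most $r_+$ edges contain $a$, so the Cauchy–Schwarz inequality gives
$$\sum_{S\text{ good}}(t_{S,a}-1)_+\le\sqrt{r_+s}\,(q-1).$$

Summing (9) and using (8), we obtain $\sum_{S\text{ good}}|S\cap J|\le\sqrt{r_+s}\,|J|$. The same sum over all edges is at least $r_-|J|$. ∎

The next lemma uses standard facts about semialgebraic sets [12]. Dimension does not increase under semialgebraic maps or closure. A family of $e$-dimensional fibres over a base of dimension at most $d$ has dimension at most $d+e$. By quantifier elimination, a set defined over $\mathbb Q$ with empty interior lies in the zero set of a nonzero rational polynomial.

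**Lemma 4.** *Let $I$ be a set of design samples with supports in $G$. Let $L$ be a $2k\times|G|$ matrix with columns indexed by $G$, and let $\Gamma^{(\nu)}$ be matrices of a fixed size with $2k$ rows. Suppose that, outside $d$ fixed positions, the entries of $(L,\Gamma^{(\nu)})$ are rational and independent of $\nu$.*

*For each $i\in I$, suppose that a fixed set of columns of $\Gamma^{(\nu)}$ is independent for all $\nu$, and that its span converges to a subspace $V_i$ containing $Lx_i$. Let $e_i$ be the dimension of $\{x\in\mathbb R^{S_i}:Lx\in V_i\}$. Then $\sum_{i\in I}(k-e_i)\le d$.*

*Proof.* Represent subspaces by their orthogonal projectors. Let the $d$ exceptional entries vary, keeping the designated columns independent. The resulting tuples, consisting of the first matrix and the designated spans, form a semialgebraic set over $\mathbb Q$ of dimension at most $d$. Its closure also has dimension at most $d$, and contains $(L,(V_i)_{i\in I})$.

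Restrict to the part of this closure where the solution spaces have dimensions $e_i$, and choose one vector from each solution space. The tuples of vectors obtained form a semialgebraic subset of $\prod_{i\in I}\mathbb R^{S_i}$, defined over $\mathbb Q$, of dimension at most $d+\sum e_i$. This set contains $(x_i)_{i\in I}$, whose $k|I|$ coordinates are algebraically independent. So it has nonempty interior, and $k|I|\le d+\sum e_i$. ∎

*Proof of Lem. 2.* Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^{2k}$ that is injective on each of the spaces $\mathcal A_{S_i}+W_{T_i}$, which have dimension at most $2k$. For large $\nu$ the columns $\Pi B^{(\nu)}_{T_i}$ are independent, and their spans converge to $\Pi W_{T_i}$.

Apply Lem. 4 with $L=\Pi A$ and $\Gamma^{(\nu)}=\Pi B^{(\nu)}$, treating all $4mk$ entries as exceptional. By the injectivity of $\Pi$, we have $e_i=k-c_i$. ∎

*Proof of Lem. 3.* We suppress the superscript $\nu$, and $o(1)$ refers to $\nu\to\infty$.

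**Step 1: at most $K$ of the correct columns are needed.** Let $\hat A$ have columns $B_a$ for $a\notin J$ and $A_a$ for $a\in J$. Then $\hat A\to A$. For $i\in I$, write $\bar x_i=z_i+v_i$, with $z_i$ supported in $T_i\cap J\subseteq U$ and $v_i$ supported in $T_i\setminus J$. Put $w_i=x_i-v_i$, which is supported in $S_i\cup F_i$. Since $Bv_i=\hat Av_i$,
$$Bz_i=\hat Aw_i+o(1).\tag{10}$$

Among the $z_i$, choose a basis $(z_l)_{l\in I_0}$ of their span with maximal volume. Then $|I_0|\le|U|$, and by Cramer's rule
$$z_i=\sum_{l\in I_0}\gamma_{il}z_l,\qquad|\gamma_{il}|\le1.$$
Pass to a subsequence on which $I_0$ is constant. By (10),
$$\hat A\Big(w_i-\sum_{l\in I_0}\gamma_{il}w_l\Big)=o(1).$$

The vector in parentheses is supported in $G\cup F_i\cup\bigcup_{l\in I_0}F_l$, which has at most $K$ elements by hypothesis. Since $\hat A\to A$ and $A$ has Kruskal rank at least $K$, this vector tends to zero. Outside the set
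$$G^*=G\cup\bigcup_{l\in I_0}F_l$$
it equals $-v_i$. So the entries of $v_i$ outside $G^*$ tend to zero, and can be discarded because the columns of $B$ are bounded. Therefore
$$Ax_i\in W_{T_i^*},\qquad T_i^*:=T_i\cap\big((G^*\setminus J)\cup U\big).$$

**Step 2: these columns contribute no parameters.** We have $|G^*|\le K$, so $A_{G^*}$ has full column rank. With $+$ denoting the pseudoinverse, the maps
$$R=\mathrm{Id}+(A_{G^*}-\hat A_{G^*})\hat A_{G^*}^{+}$$
tend to the identity and satisfy $R\hat A_{G^*}=A_{G^*}$ for large $\nu$. Replacing $B$ by $RB$ leaves every $W_T$ unchanged and makes $B_a=A_a$ exactly for $a\in G^*\setminus J$.

The maps $\Pi:\mathbb R^n\to\mathbb R^{2k}$ that are injective on every $\mathcal A_{S_i}+W_{T_i^*}$ form a nonempty open set. The linear map $\Pi\mapsto\Pi A_{G^*}$ is onto, hence open. So we can choose such a $\Pi$ with $\Pi A_{G^*}$ rational.

Apply Lem. 4 with $L=\Pi A_{G}$ and with $\Gamma$ consisting of the columns of $\Pi B$ indexed by $(G^*\setminus J)\cup U$. Only the $2k|U|$ entries in the columns indexed by $U$ are exceptional. Since $W_{T_i^*}\subseteq W_{T_i}$,
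$$|I|\le\sum_{i\in I}c_i\le\sum_{i\in I}\big(k-\dim(\mathcal A_{S_i}\cap W_{T_i^*})\big)\le2k|U|.\qquad∎$$

## Appendix B. Proofs of Thms. 2 and 3

Both proofs use standard expansion estimates for random bipartite graphs. We use the Chernoff bound $\Pr(Z\ge y)\le(e\,\mathbb EZ/y)^y$, valid for sums of independent Bernoulli variables. By [13], it also holds for sums of independent hypergeometric variables.

### A. Proof of Theorem 2

Draw $E=\lceil100(m/k)\ln m\rceil$ edges independently and uniformly. Put $r=Ek/m$, so that $100\ln m\le r\le101\ln m$. We claim that with positive probability all of the following hold.

- (a) Every degree lies in $[r/2,2r]$.
- (b) $s\le r/32$.
- (c) For every nonempty $J'\subseteq[m]$ and every collection $\mathcal B$ of at most $\min\{E/1000,\ r|J'|/8\}$ edges, $\sum_{S\in\mathcal B}|S\cap J'|<r|J'|/4$.

By the usual binomial tail bounds, (a) fails with probability at most $2me^{-r/8}$.

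The number of edges containing a given pair has mean at most $rk/m\le r/240$. Since $32e/240<1/e$, property (b) fails with probability at most $m^2e^{-r/32}$.

For (c), fix $|J'|=j$ and $|\mathcal B|=b\ge1$. The sum has mean $brj/E$, so it reaches $rj/4$ with probability at most $(4eb/E)^{rj/4}$. There are at most $(eE/b)^{rj/8}$ choices of $\mathcal B$. The product of these two quantities is
$$(16e^3b/E)^{rj/8}\le e^{-rj/8}.$$
Thus (c) fails with probability at most $\sum_{j\ge1}m^j(rj/8)e^{-rj/8}\le\sum_{j\ge1}m^{-5j}$. The three failure probabilities sum to less than one, which proves the claim.

Fix such an $\mathcal H$, and set $M=\lceil8k^2+400k\lambda/r\rceil$. Then $s<r_-$, $M\ge k^2$, and
$$N=EM\le9rmk+400m\lambda,$$
which gives the stated bound.

Suppose that $J\ne\emptyset$ in Sec. III-B. By (a), (b) and Lem. 1, we have $\sum_{S\text{ bad}}|S\cap J|\ge r|J|/4$. Lemma 2 gives $\beta\le m/(2k)\le E/1000$. So (c) forces $\beta>r|J|/8$, and hence $M\beta>50k\lambda|J|$. This contradicts Prop. 2. The design is therefore rigid, and Prop. 1 applies. ∎

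### B. Proof of Theorem 3

If $N<m$, take any $K\times m$ matrix $A$ of Kruskal rank $K$. Let $B$ consist of the samples, followed by zero columns. This $B$ solves Problem 1 and is inequivalent to $A$. If $\lambda<16$, the maximum in the theorem equals $m$. So we may assume $N\ge m$ and $\lambda\ge16$.

Fix an integer $2\le t\le k-1$ and put $p=k-1-t$. Let $h=K$ if $p=0$, and $h=\min\{K,\lceil8K/p\rceil\}$ otherwise. Define
$$q=\big\lceil32h(m/h)^{1/(t-1)}\big\rceil.$$
We will construct $A$ and $B$ whenever
$$N\le\frac{m^2}{4qk}.\tag{11}$$

Two choices of $t$ then give the theorem.

- For $t=k-1$, we have $q\le33K\lambda^{1/(k-2)}$, which gives the third term of the maximum.
- For $t=\lfloor k/2\rfloor$, we have $p\ge k/4$, $h\le33K/k$ and $t-1\ge k/8$. So $q\le1089(K/k)m^{8/k}$, which gives the second term.

**The altered columns.** From (11) and $N\ge m$ we get $q\le m/4$. Let $J$ now denote the $q$ indices used by the fewest codes, and let $I$ be the set of samples whose supports meet $J$. Then $|I|\le qNk/m\le m/4$. If $I$ is empty, take any $A$ of Kruskal rank $K$ and set a column in $J$ to zero. So assume $I\ne\emptyset$.

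Assign distinct indices $f_i\notin J$ to the samples $i\in I$. Let $\Omega$ be the set of indices outside $J$ that remain, so $|\Omega|\ge m/2$. For each $i\in I$, form $Z_i\subseteq J$ from $t$ independent uniform draws, and $\Omega_i\subseteq\Omega$ from $p$ independent uniform draws. With positive probability, both of the following hold.

- (a) For every $j\le h$, any $j$ of the sets $Z_i$ cover at least $j$ indices.
- (b) If $h<K$, any $h$ of the sets $\Omega_i$ cover at least $2K$ indices.

Indeed, (a) fails with probability at most
$$\sum_{j=1}^h\binom mj\binom qj\Big(\frac jq\Big)^{tj}\le\sum_{j=1}^h\Big[e^2\,\frac mh\Big(\frac hq\Big)^{t-1}\Big]^j\le\sum_{j\ge1}\Big(\frac{e^2}{32}\Big)^j<\frac12.$$
If $h<K$, then $ph\ge8K$, and (b) fails with probability at most
$$\binom mh\binom m{2K}\Big(\frac4\lambda\Big)^{ph}\le\Big(\frac{4^7e^3}{\lambda^5}\Big)^K<\frac12.$$

**The competing codes.** Fix sets satisfying (a) and (b). Let $z_i$ have indeterminate entries on $Z_i$, and let $v_i$ have indeterminate entries on $\{f_i\}\cup\Omega_i$. For a $K$-set $\Sigma\subseteq[m]$, form the matrix whose $i$th column stacks $(z_i)_J$ on top of $(x_i-v_i)_{[m]\setminus\Sigma}$. We claim that its columns can be matched to distinct rows through entries containing indeterminates.

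Match each $i$ with $f_i\notin\Sigma$ to row $f_i$. At most $K$ samples remain, and we match them into the rows $Z_i\cup(\Omega_i\setminus\Sigma)$ by Hall's theorem. A set of at most $h$ samples has enough neighbours by (a). A larger set has at least $2K-K=K$ neighbours by (b). This proves the claim.

In the corresponding maximal minor, the product of the matched indeterminates has coefficient $\pm1$. So the minor is a nonzero polynomial. Choose real values for which these minors are nonzero for all $\Sigma$, and for which $(v_i)_{f_i}\ne(x_i)_{f_i}$ for all $i\in I$. Then the subspace
$$\mathcal K=\Big\{\sum_{i\in I}\gamma_i(x_i-v_i):\ \sum_{i\in I}\gamma_iz_i=0\Big\}$$
contains no nonzero $K$-sparse vector.

**The dictionaries.** Every coordinate subspace of dimension $K$ injects into $\mathbb R^m/\mathcal K$. Compose the quotient map with a generic linear map to $\mathbb R^K$. This gives $A\in\mathbb R^{K\times m}$ of Kruskal rank $K$ with $A\mathcal K=0$.

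Set $B_a=A_a$ for $a\notin J$. Choose the columns $B_J$ so that $Bz_i=A(x_i-v_i)$ for all $i\in I$. These equations are consistent because $A\mathcal K=0$. Put $\bar x_i=z_i+v_i$ for $i\in I$, and $\bar x_i=x_i$ otherwise. All these codes are $k$-sparse, and $B\bar x_i=Ax_i$ for every $i$.

Finally, suppose that $B=APD$. No two columns of $A$ are parallel, so $PD$ fixes each coordinate vector outside $J$ and preserves $\mathbb R^J$. The spark condition gives $x_i=PD\bar x_i$. Hence $(x_i)_{f_i}=(v_i)_{f_i}$ for $i\in I$, contrary to our choice. ∎
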